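\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,theorem,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\PP}{\mathsf{Pr}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\sn}{\mathrm{sn}}

\title{The Deception Exponent with Compressed Enrollment and Side Information Is Uncomputable and Has No Finite-Letter Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a biometric authentication system that keeps a secret compressed template of a memoryless enrollment and must accept every measurement within a given distortion of that enrollment. The adversary holds correlated side information. The optimal deception exponent is known without compression, while the compressed problem goes back to a question left open by Ahlswede, Yang and Zhang in 1997. We prove that the compressed problem has no general solution, in two senses. First, for features that are binary strings of unrestricted length compared in Hamming distance, no algorithm can distinguish an exponent of zero from an exponent of at least one. Second, on fixed alphabets with $42$ enrollment letters and $6$ side information letters, the exponent, as a function of the source, the distortion measure, the tolerance and the rate, has no finite-letter formula with bounded auxiliary alphabets. The minimal rate for identification via compressed data with correlated sources and no misrejection is likewise uncomputable and has no such formula. The proofs rest on a rigidity property that forces a near-optimal encoder to behave like a repetition code.
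\end{abstract}
\textbf{Keywords}:
Biometric authentication, Side information, Identification via compressed data, Uncomputability, Single-letter characterization

\section{Introduction}
A biometric authentication system compares a fresh measurement with a template that was stored at enrollment. Since measurements are noisy, the system accepts everything within some distortion of the enrollment. Two things make this tolerance easier for an impostor to exploit. If the template is compressed, the system has to accept everything that is close to \emph{any} enrollment with that template. If the impostor has side information, such as a fragment of the feature, he can aim his forgery. A designer would like to know how much storage is needed to keep the probability of deception exponentially small when both are present.

Ahlswede, Yang and Zhang \cite{AYZ} determined the trade-off between the compression rate and the error exponents when the submitted sequence is independent of the enrollment. For that case, Ingber and Weissman \cite{IW} gave a single-letter formula for the least rate at which false acceptances can vanish while false rejections are forbidden. For correlated sequences, \cite{AYZ} contains only partial results. Kang, Cao and Liu \cite{KCL} drew attention to this gap. They allowed the adversary to process his side information arbitrarily, and found the optimal deception exponent when the enrollment is not compressed; see also \cite{NOS}. Systems based on secret keys, in which the legitimate measurement is modeled by a noisy channel, are treated in \cite{WI,KC,Merhav}. To our knowledge, the general problem with both compression and side information has remained open.

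Another line of work asks whether every coding problem has a single-letter solution at all \cite{Korner}. Agarwal \cite{Agarwal} excluded a class of finite-letter formulas for Markov channels, whereas Li \cite{Li} showed that very general formulas exist if auxiliary variables are unbounded and may be quantified freely. Recently, the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, was used to prove that quantum capacity is uncomputable \cite{QC}, and o-minimal structures were applied to the question of exact expressions for a channel capacity \cite{MIMO}. We use the same two outside tools.

We show here that the gap left in \cite{AYZ} cannot be closed in general. The template is secret, and every measurement within the tolerance must be accepted. For memoryless sources of binary strings under Hamming distance, we prove that it is undecidable whether a given storage rate yields a deception exponent of at least one, or whether the adversary succeeds with probability tending to one by submitting his side information unchanged. The length of the strings is part of the input. We then fix small alphabets, let the source and the distortion measure vary, and prove that no formula with bounded auxiliary alphabets describes the exponent. This second result does not use undecidability. It comes from a family of sources in which a certain rate suffices exactly when a real parameter is an integer. Both results extend to the identification problem of \cite{AYZ} without misrejection. Hence no general pair of finite-letter achievability and converse bounds can meet, in either problem.

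The main new step is a rigidity lemma. We give the distortion an antisymmetric part which an encoder of nearly optimal rate can cancel only by copying symbols from some positions to others. The pattern of copies is a finite combinatorial object, and the symmetric part of the distortion is free to test it. A second step uses a short hidden key to ensure that the adversary gains nothing by altering his side information.

Section II gives the model and the theorems. Section III connects deception with an extremal problem on sets of sequences, and Section IV proves the rigidity lemma. The two theorems are proved in Sections V and VI, and Section VII concludes.

\section{Problem Formulation and Main Results}
\subsection{Problem Formulation}
The enrollment $X^n$ and the side information $Y^n$ are i.i.d.\ with distribution $P$ on a finite set $\mathcal X\times\mathcal Y$. Measurements take values in a finite set $\hat{\mathcal X}$. Given a distortion measure $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ with maximum $d_M$, put
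\begin{align}
d(x^n,\hat x^n)\triangleq\frac1n\sum_{i=1}^n d(x_i,\hat x_i).
\end{align}
Logarithms are binary, $h$ is the binary entropy, and $[n]=\{1,\dots,n\}$. We write $d_H$ for the Hamming distance and $\wt$ for the Hamming weight.

A \emph{scheme} consists of an encoder $g:\mathcal X^n\to[M]$ and acceptance sets $\mathcal B_1,\dots,\mathcal B_M\subset\hat{\mathcal X}^n$. The rate of a sequence of schemes is $\limsup\frac1n\log M$. A scheme has \emph{no false rejection} at tolerance $\Delta$ if
\begin{align}
d(x^n,\hat x^n)\le\Delta\quad\Longrightarrow\quad \hat x^n\in\mathcal B_{g(x^n)}.\label{nofr}
\end{align}
For an arbitrary scheme, $P_R$ denotes the probability that (\ref{nofr}) fails for $X^n$ and some $\hat x^n$. The adversary knows the scheme and $Y^n$, but not the template $g(X^n)$. His probability of deception is
\begin{align}
P_D\triangleq\max_{f:\mathcal Y^n\to\hat{\mathcal X}^n}\PP\big(f(Y^n)\in\mathcal B_{g(X^n)}\big).
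\end{align}
\begin{Def}
The optimal deception exponent $E(R,\Delta)$ is the supremum of $\liminf-\frac1n\log P_D$ over all sequences of schemes with no false rejection and rate at most $R$.
\end{Def}
Without compression, and with a vanishing slack in $\Delta$, the exponent was shown in \cite{KCL} to be $\min_Q\{D(Q\|P)+R_{SI}(Q,\Delta)\}$, where $R_{SI}$ is the conditional rate distortion function.

\subsection{Identification via Compressed Data}
In the problem of \cite{AYZ}, we have $\mathcal Y=\hat{\mathcal X}$ and $\Delta<\EE\, d(X,Y)$, and the sequence $Y^n$ itself is submitted. The encoder may use a prefix code of variable length, whose rate is the expected length divided by $n$. A \emph{misrejection} occurs if $Y^n$ is rejected although $d(X^n,Y^n)\le\Delta$. A \emph{misacceptance} occurs if $Y^n$ is accepted although $d(X^n,Y^n)>\Delta$.
\begin{Def}
The identification rate $R_{ID}(\Delta)$ is the infimum of the rates at which the probability of misrejection can be zero while that of misacceptance tends to zero.
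\end{Def}
Our results are unchanged if misacceptance must decay exponentially, as in \cite{AYZ}. Indeed, our schemes achieve exponential decay, and our converse does not assume it.

\subsection{Subgroup Tests}
A \emph{test} consists of a finite set $\Sigma_0$, a finite set $W$ of elements of the free group on $\Sigma_0$, and a family $\mathcal D$ of subsets of $W$. A \emph{finite action} assigns to each generator a permutation of one nonempty finite set $V$. It thereby defines $w\cdot v$ for every group element $w$ and every $v\in V$. The point $v$ \emph{passes} if $\{w\in W:w\cdot v=v\}\in\mathcal D$, and \emph{fails} otherwise.
\begin{Lem}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 2.31]{BCV}}]\label{test}
There is an algorithm that maps each Turing machine to a test and a rational $\gamma\in(0,1]$ with the following properties. If the machine halts, then all points pass in some finite action. If it does not halt, then at least a fraction $\gamma$ of the points fail in every finite action.
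\end{Lem}
In \cite{BCLV}, a test draws one of finitely many such challenges at random. The form above follows by imposing all challenges of positive probability at once. We may assume $\mathcal D\ne\emptyset$. Otherwise we replace the test by $W=\{e\}$ and $\mathcal D=\{\emptyset\}$, where $e$ is the identity, and still no point passes.

\subsection{Main Results}
\begin{Theo}\label{main}
There is an algorithm that maps each Turing machine to an integer $\ell$, a rational distribution $P$ on $\{0,1\}^\ell\times\{0,1\}^\ell$ and nonnegative integers $R,\Delta$, with the following properties. Let $\mathcal X=\mathcal Y=\hat{\mathcal X}=\{0,1\}^\ell$ and let $d$ be the Hamming distance between $\ell$-bit strings. Then $\Delta<\EE\, d(X,Y)$, and:
\begin{enumerate}
\item If the machine halts, then $E(R,\Delta)\ge1$ and $R_{ID}(\Delta)\le R$.
\item If the machine does not halt, then $E(R+1,\Delta)=0$ and $R_{ID}(\Delta)\ge R+1$. Moreover, every sequence of schemes of rate at most $R+1$ satisfies
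\begin{align}
\liminf_{n\to\infty}\Big[P_R+\PP\big(Y^n\in\mathcal B_{g(X^n)}\big)\Big]\ge1.\label{strong}
\end{align}
\end{enumerate}
\end{Theo}
Treating $k$ consecutive letters as one letter multiplies both gaps by $k$. Therefore no algorithm approximates $E(R,\Delta)$ or $R_{ID}(\Delta)$, for all such sources, to within any fixed additive error.

Theorem \ref{main} leaves room for a separate formula for each alphabet size. To rule this out, we use a broad notion of formula.
\begin{Def}\label{fl}
A subset of $\mathbb R^k$ has a \emph{finite-letter description} if it can be defined from finitely many inequalities, between expressions built from real variables and constants with $+$, $\times$ and $\exp$, by Boolean operations and quantifiers over real variables.
\end{Def}
Logarithms, quotients, suprema and infima can all be expressed in this way. The definition thus covers every formula in entropies and divergences that involves a fixed number of source letters and finitely many auxiliary variables on fixed finite alphabets. Markov constraints, convex envelopes and any nesting of maxima and minima are allowed. Wilkie's theorem \cite{Wilkie} states that a subset of $\mathbb R$ with such a description is a finite union of points and intervals.
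\begin{Theo}\label{formula}
Let $|\mathcal X|=42$, $\mathcal Y=\hat{\mathcal X}$ and $|\mathcal Y|=6$. Neither of the sets
\begin{align}
&\{(P,d,\Delta,R):E(R,\Delta)>0\},\\
&\{(P,d,\Delta,R):\Delta<\EE\, d(X,Y),\ R_{ID}(\Delta)\le R\}
\end{align}
has a finite-letter description. In particular, neither $E$ nor $R_{ID}$ has a finite-letter formula valid for all sources and distortion measures on these alphabets.
\end{Theo}

\section{From Kernels to Sources}
Suppose that the adversary submits $Y^n$ unchanged. To reject him, the system needs $Y^n$ to be far from every enrollment that shares the stored template. For the sources below, this becomes a condition on all pairs of enrollments with a common template.

A \emph{kernel} on a finite set $\mathcal U$ is a function $\phi:\mathcal U\times\mathcal U\to\mathbb R$ with $\phi(u,u)=0$. It need not be symmetric. Put $\Phi(u^n,v^n)=\sum_i\phi(u_i,v_i)$. A set $A\subset\mathcal U^n$ is \emph{$\delta$-admissible} if
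\begin{align}
\Phi(u^n,v^n)\ge-\delta n\qquad\text{for all }u^n,v^n\in A.
\end{align}
Pairwise conditions of a similar additive kind occur in \cite{VK}. Let $U$ have a distribution $P_U$ on $\mathcal U$ with least probability $p_0>0$.

\begin{Def}\label{realize}
A pair $(P,d)$ with $\mathcal Y=\hat{\mathcal X}$ \emph{realizes} $(P_U,\phi)$ with accuracy $\delta>0$ if the following holds. There are a key $S$ in a finite set $\mathcal S$ and a bit $Z$, defined jointly with $U$ and $Y$, a one-to-one map $x:\mathcal U\times\mathcal S\to\mathcal X$ with $X=x(U,S)$, a map $y:\mathcal U\times\mathcal S\to\mathcal Y$, and constants $c,\bar d\ge0$ such that:
\begin{enumerate}
\item[(R1)] $Z$ is independent of $U$. Given $Z=0$, the key $S$ is independent of $U$, $Y=y(U,S)$, and
\begin{align}
d(x(v,S),Y)=c+\phi(U,v)\qquad\text{for all }v\in\mathcal U.\label{dphi}
\end{align}
\item[(R2)] $c$, $|\phi|$ and $d(X,Y)$ are at most $\bar d$. The probability $\eta=\PP(Z=1)$ is positive, $4\eta\bar d\le\delta$, and $2\eta\log(1/p_0)\le\delta$.
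\item[(R3)] Every map $f_1:\mathcal Y\to\hat{\mathcal X}$ satisfies $\EE\,\zeta(S,Y,f_1(Y))\ge-\delta$, where
\begin{align}
\zeta(s,y,\hat x)\triangleq\min_{v\in\mathcal U}\big[d(x(v,s),\hat x)-d(x(v,s),y)\big].
\end{align}
\item[(R4)] If $\PP(S=s,Y=y)>0$, then $\PP(U=v,S=s,Y=y)>0$ for every $v$.
\end{enumerate}
\end{Def}
Condition (R3) says that an adversary who does not know the key cannot profit from altering $Y$. Condition (R4) is needed only for $R_{ID}$.

For the rest of this section, fix a realization and set
\begin{align}
\Delta=c-4\delta.
\end{align}
Since $\EE\, d(X,Y)\ge(1-\eta)c>\Delta$, we have $\PP(d(X^n,Y^n)>\Delta)\to1$. Call position $i$ \emph{irregular} if $Z_i=1$. By Hoeffding's inequality, there are at most $2\eta n$ irregular positions, except with probability $e^{-2\eta^2n}$. The map $x$ acts on sequences letter by letter.

\subsection{The Achievability}
\begin{Lem}\label{ach}
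Suppose that $\mathcal G\subset\mathcal U^n\times\mathcal S^n$ is partitioned into $M-1$ sets of the form $A\times\{s^n\}$, with each $A$ being $0$-admissible. Then there is a scheme with $M$ templates and no false rejection such that
\begin{align}
P_D\le\PP\big((U^n,S^n)\notin\mathcal G\big)+e^{-2\eta^2n}+e^{-n\delta^2/(4d_M^2)}.\label{achb}
\end{align}
\end{Lem}
\begin{IEEEproof}
The encoder recovers $(U^n,S^n)$ from $X^n$ and stores the index of its part. For the part $A\times\{s^n\}$, the system accepts the sequences within $\Delta$ of some $x(v^n,s^n)$ with $v^n\in A$. All other enrollments share one further template, which accepts everything. Thus (\ref{nofr}) holds.

Fix a deception function $f=(f_1,\dots,f_n)$ and put $\zeta_i=\zeta(S_i,Y_i,f_i(Y^n))$, so that $|\zeta_i|\le d_M$. Given $Y^n$, the $\zeta_i$ are independent, with means at least $\mu(Y_i)$, where
\begin{align}
\mu(y)\triangleq\min_{\hat x}\EE[\zeta(S,y,\hat x)\mid Y=y].
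\end{align}
By (R3), $\EE\,\mu(Y)\ge-\delta$. We apply Hoeffding's lemma first given $Y^n$, and then to the variables $\mu(Y_i)$. For $\lambda>0$ this gives $\EE\, e^{-\lambda\sum_i\zeta_i}\le e^{n(\lambda\delta+\lambda^2d_M^2)}$. With $\lambda=\delta/(2d_M^2)$, we obtain
\begin{align}
\PP\Big(\sum_i\zeta_i\le-2\delta n\Big)\le e^{-n\delta^2/(4d_M^2)}.
\end{align}
Now suppose that $\sum_i\zeta_i>-2\delta n$, that at most $2\eta n$ positions are irregular, and that $(U^n,S^n)$ lies in the part $A\times\{S^n\}$. For every $v^n\in A$,
\begin{align}
n\,d(x(v^n,S^n),f(Y^n))&\ge\sum_i\zeta_i+\sum_id(x(v_i,S_i),Y_i)\nonumber\\
&\ge-2\delta n+nc+\Phi(U^n,v^n)-4\eta n\bar d\label{a1}\\
&\ge n(c-3\delta)>n\Delta,\label{a2}
\end{align}
where (\ref{a1}) follows from (\ref{dphi}) at the regular positions and from $d\ge0\ge c+\phi-2\bar d$ at the others, and (\ref{a2}) follows from admissibility and (R2). Hence $f(Y^n)$ is rejected.
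\end{IEEEproof}
If (\ref{achb}) decays exponentially along a sequence of rate at most $R$, then $E(R,\Delta)>0$. Taking $f$ to be the identity shows that $R_{ID}(\Delta)\le R$ as well.

\subsection{The Converse}
\begin{Lem}\label{conv}
Let $\mathcal T_n\subset\mathcal U^n$ satisfy $P_U^n(\mathcal T_n)\to1$. Suppose that, for all large $n$, every $5\delta$-admissible subset of $\mathcal T_n$ has probability at most $2^{-nr}$. Then (\ref{strong}) holds at every rate $R<r-\delta$, so that $E(R,\Delta)=0$ at these rates. Moreover, $R_{ID}(\Delta)\ge r-\delta$.
\end{Lem}
\begin{IEEEproof}
Call $x^n$ \emph{protected} if $\mathcal B_{g(x^n)}$ contains every $y^n$ with $P^n(x^n,y^n)>0$ and $d(x^n,y^n)\le\Delta$. The enrollment is unprotected with probability at most $P_R$.

Condition on $Z^n$, on $S^n$, and on $(U_i,Y_i)$ at the irregular positions, and suppose that there are at most $2\eta n$ of these. By (R1), the remaining $U_i$ are still i.i.d.\ with distribution $P_U$, and both $X^n$ and $Y^n$ are functions of $U^n$. Let $A_j$ be the set of $u^n\in\mathcal T_n$ that agree with the conditioning and for which the enrollment is protected, the template is $j$, and the side information is rejected.

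Take $u^n,v^n\in A_j$. The enrollment belonging to $v^n$ and the side information belonging to $u^n$ form a pair of positive probability, by (R4). The former is protected and the latter lies outside $\mathcal B_j$, so their distortion exceeds $\Delta$. At an irregular position we have $u_i=v_i$, and the distortion is at most $\bar d$. Hence
\begin{align}
n\Delta<nc+\Phi(u^n,v^n)+2\eta n\bar d,
\end{align}
and $A_j$ is $5\delta$-admissible. Its conditional probability is therefore at most $2^{-nr}p_0^{-2\eta n}\le2^{-n(r-\delta)}$. Summing over $j$, we find for large $n$ that
\begin{align}
\PP(X^n\text{ protected},\ Y^n\text{ rejected})\le1-P_U^n(\mathcal T_n)+e^{-2\eta^2n}+M2^{-n(r-\delta)}.\label{convb}
\end{align}
This proves (\ref{strong}).

Finally, consider prefix codes of rate $R<r-\delta$ with no misrejection, and fix $R'\in(R,r-\delta)$. Replace all codewords longer than $nR'$ by one template that accepts everything. There are then at most $2^{nR'}+1$ templates, and every enrollment is protected. By Markov's inequality, the new template is used with probability at most $R/R'+o(1)$. By (\ref{convb}), the original code accepts $Y^n$ with probability at least $1-R/R'-o(1)$. So its probability of misacceptance does not vanish.
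\end{IEEEproof}

\section{The Rigidity Lemma}
For $z\in\mathbb Z_q^k$, define
\begin{align}
\sn(z)\triangleq\frac1k\sum_{j=1}^k\sin\frac{2\pi z_j}{q}.
\end{align}
A \emph{difference} of a set is the difference of two of its elements. For $z\in\mathbb Z_q^m$ and a map $\pi:[N]\to[m]$, let $z\circ\pi=(z_{\pi(i)})_{i\in[N]}$. The next lemma shows that a large set on which two averages of sines agree has approximately all the differences of a repetition code.

\begin{Lem}[Rigidity]\label{rigid}
Let $q\ge3$, $0<\epsilon\le1$ and $A\subset\mathbb Z_q^m\times\mathbb Z_q^N$. Suppose that
\begin{enumerate}
\item[(a)] the projection $A_1$ of $A$ on $\mathbb Z_q^m$ has at least $q^me^{-\epsilon^2m}$ elements;
\item[(b)] every difference $(a,b)$ of $A$ satisfies $|\sn(a)-\sn(b)|\le\epsilon$.
\end{enumerate}
Then there is a map $\pi:[N]\to[m]$ such that, for every $z\in\mathbb Z_q^m$, some difference $(a,b)$ of $A$ satisfies
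\begin{align}
\frac{d_H(a,z)}{m}+\frac{d_H(b,z\circ\pi)}{N}\le10q^2\sqrt\epsilon.\label{rig}
\end{align}
\end{Lem}
The proof has three steps. The first uses concentration of measure, as do the converses in \cite{KCL,IW}. The third is a version of the Friedgut--Kalai--Naor theorem \cite{FKN,ADFS}, which we prove in the form we need.

\textbf{Step 1 Blowing-up}: Let $\xi$ be uniform on $\mathbb Z_q^m$, and put $\rho(\xi)=d_H(\xi,A_1)/m$. McDiarmid's inequality \cite{McD} gives $\PP(\rho=0)\le e^{-2m(\EE\rho)^2}$. Hence $\EE\rho\le\epsilon$ by (a).

For each $\xi$, choose $(\alpha(\xi),\beta(\xi))\in A$ with $\alpha(\xi)$ nearest to $\xi$. For any $z$, the numbers $\sn(\alpha(\xi+z)-\alpha(\xi))$ and $\sn(z)$ differ by at most $2\rho(\xi)+2\rho(\xi+z)$. By (b), it follows that
\begin{align}
\big|\EE\,\sn(\beta(\xi+z)-\beta(\xi))-\sn(z)\big|\le5\epsilon\qquad\text{for every }z.\label{avg}
\end{align}

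\textbf{Step 2 Fourier weights}: Let $\omega=e^{2\pi\sqrt{-1}/q}$, and expand
\begin{align}
F_i(\xi)\triangleq\omega^{\beta_i(\xi)}=\sum_{k\in\mathbb Z_q^m}\hat F_i(k)\,\omega^{k\cdot\xi},\qquad\sum_k|\hat F_i(k)|^2=1.
\end{align}
Then
\begin{align}
\EE\,\sn(\beta(\xi+z)-\beta(\xi))=\frac1N\sum_i\sum_k|\hat F_i(k)|^2\,\mathrm{Im}\,\omega^{k\cdot z}.
\end{align}
Now draw the $z_j$ independently, with $\PP(z_j=t)=(1+\sin(2\pi t/q))/q$. The mean of $\omega^{lz_j}$ is $1$ for $l=0$, is $\pm\sqrt{-1}/2$ for $l=\pm1$, and is $0$ for every other $l\in\mathbb Z_q$. So the mean of $\mathrm{Im}\,\omega^{k\cdot z}$ is $1/2$ if $k$ is one of the standard basis vectors $e_j$, and is at most $1/4$ otherwise. The mean of $\sn(z)$ is $1/2$. Put $\nu_i=1-\sum_j|\hat F_i(e_j)|^2$. Averaging (\ref{avg}) over $z$ gives
\begin{align}
\frac1N\sum_i\Big(\frac12-\frac{\nu_i}4\Big)\ge\frac12-5\epsilon,\qquad\text{i.e.,}\qquad\frac1N\sum_i\nu_i\le20\epsilon.\label{nu}
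\end{align}

\textbf{Step 3 One coordinate dominates}: Fix $i$. Write $c_j=\hat F_i(e_j)$ and $\tilde F=\sum_jc_j\omega^{\xi_j}$, so that $\EE|F_i-\tilde F|^2=\nu_i$. Expanding the powers, and using $q\ge3$, we have
\begin{align}
\EE|\tilde F|^2=1-\nu_i,\qquad\EE|\tilde F|^4=2(1-\nu_i)^2-\sum_j|c_j|^4,\qquad\EE|\tilde F|^6\le7.
\end{align}
In the sixth moment, the terms with matching indices contribute at most $6$. The only other terms occur for $q=3$, and they contribute at most $(\sum_j|c_j|^3)^2\le1$. Since $|F_i|=1$, the Cauchy--Schwarz inequality gives
\begin{align}
\EE|\tilde F|^4-\EE|\tilde F|^2=\EE\big[(|\tilde F|-1)(|\tilde F|^3+|\tilde F|^2)\big]\le(\sqrt7+\sqrt2)\sqrt{\nu_i}\le5\sqrt{\nu_i}.
\end{align}
Let $\pi(i)$ be an index that maximizes $|c_j|$. Then
\begin{align}
|c_{\pi(i)}|^2\ge\sum_j|c_j|^4\ge1-3\nu_i-5\sqrt{\nu_i}\ge1-8\sqrt{\nu_i}.
\end{align}
The function $G(\xi)=F_i(\xi)\omega^{-\xi_{\pi(i)}}$ takes values in the $q$th roots of unity and has mean $c_{\pi(i)}$. Let $\xi'$ be an independent copy of $\xi$. Since $1-\cos(2\pi/q)\ge8/q^2$,
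\begin{align}
8\sqrt{\nu_i}\ge\EE\big[1-\mathrm{Re}\,G(\xi)\overline{G(\xi')}\big]\ge\frac8{q^2}\PP\big(G(\xi)\ne G(\xi')\big).
\end{align}
Hence there is a constant $t_i\in\mathbb Z_q$ with $\PP(\beta_i(\xi)\ne\xi_{\pi(i)}+t_i)\le q^2\sqrt{\nu_i}$.

Finally, fix $z$ and take $a=\alpha(\xi+z)-\alpha(\xi)$ and $b=\beta(\xi+z)-\beta(\xi)$. The constants $t_i$ cancel. By (\ref{nu}) and Jensen's inequality, the left side of (\ref{rig}) has mean at most $2\epsilon+2q^2\sqrt{20\epsilon}\le10q^2\sqrt\epsilon$. So some $\xi$ satisfies (\ref{rig}), and Lemma \ref{rigid} is proved.

\section{The Uncomputability}
We now prove Theorem \ref{main}. Fix a Turing machine, and let $(\Sigma_0,W,\mathcal D)$ and $\gamma$ be given by Lemma \ref{test}. Steps 1 and 2 turn the test into a kernel. Steps 3 and 4 analyze the kernel in the halting and the non-halting case. Step 5 realizes it with Hamming distance.

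\textbf{Step 1 Removing inequalities}: A test may demand $w\cdot v\ne v$. We first rewrite it using equalities only.

Let $\Sigma$ consist of $\Sigma_0$ and new generators $J$ and $G_{w,i}$, for $w\in W$ and $i\in[3]$. Put $J_{w,i}=G_{w,i}JG_{w,i}^{-1}$. Let $\mathcal W$ be a ball around $e$ in the free group on $\Sigma$ that has radius at least $3$ and contains $W$. A family $(y_w)_{w\in\mathcal W}$ of elements of any set is \emph{accepting} if, for some $D\in\mathcal D$,
\begin{align}
y_w=y_e\ \ (w\in D),\qquad y_w\in\{y_{J_{w,1}},y_{J_{w,2}},y_{J_{w,3}}\}\ \ (w\in W\setminus D).
\end{align}
This depends only on which entries are equal. Constant families are accepting, and so is the image of an accepting family under any map.

On $V=[n]\times\{0,1\}$, let $\bar v$ be the \emph{twin} of $v$, obtained by flipping the second coordinate. An action on $V$ is \emph{doubled} if $J\cdot v=\bar v$ for all $v$. In a doubled action no $J_{w,i}$ has a fixed point. Hence $v$ passes whenever $(w\cdot v)_{w\in\mathcal W}$ is accepting.

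Conversely, suppose that the machine halts. Take two copies of an action on $[n_0]$ in which all points pass. For $w\in W$, the edges $\{v,w\cdot v\}$ with $w\cdot v\ne v$ form disjoint cycles and single edges. Split them into three matchings, identically in both copies. Complete each matching by joining every unmatched point to its twin. This gives three involutions without fixed points. Each is conjugate to the twin map, so we can choose the $G_{w,i}$ to make them equal to the $J_{w,i}$. We obtain a doubled action in which $(w\cdot v)_{w\in\mathcal W}$ is accepting for every $v$.

\textbf{Step 2 The kernel}: Let $\Sigma^\pm$ be the set of generators and their inverses, and put
\begin{align}
\Sigma^\circ=\Sigma^\pm\cup\{e\},\quad\mathcal P=\{(\tau,w)\in\Sigma^\pm\times\mathcal W:\tau w\in\mathcal W\},\quad K=|\mathcal W|-1,\quad\Lambda=2|\mathcal P|+5.
\end{align}
Let $Q\ge|\mathcal W|^2$ be a power of two, and let $q=2Q^{|\Sigma^\circ|}$. Choose a map $\kappa=(\kappa_\tau)_{\tau\in\Sigma^\circ}$ from $\mathbb Z_q$ to $[Q]^{\Sigma^\circ}$ such that $\kappa(-t)=\kappa(t)$ and every value is taken at some $t\ne0$. Put
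\begin{align}
\theta_\tau(t,t')\triangleq\one\{\kappa_\tau(t)\ne\kappa_e(t')\}.
\end{align}
Next choose positive rationals $\epsilon,\delta_0$ and an integer $L$ with
\begin{align}
&60K^2\Lambda q^2\sqrt\epsilon\le\frac{\gamma}{8|\mathcal W|},\qquad\delta_0\le\frac{\gamma}{8|\mathcal W|},\label{c1}\\
&\delta_0+2Kh(\delta_0)+\delta_0\log q<\epsilon^2,\qquad L\ge\frac{2+2\Lambda}{\epsilon}.\label{c2}
\end{align}
Let $\sigma:\mathbb Z_q\to\mathbb Z$ be odd, with $|\sigma(t)-L\sin(2\pi t/q)|\le1$. All these choices can be made by an algorithm.

The alphabet is the group $\Gamma=\mathbb Z_q^{\{0,1\}\times\mathcal W}$. For a letter $z=(z_{j,w})$, define
\begin{align}
\psi(z)&\triangleq\sum_{j=0}^1\Big[\sum_{(\tau,w)\in\mathcal P}\big(\theta_\tau(z_{j,e},z_{j,\tau})-\theta_\tau(z_{j,w},z_{j,\tau w})\big)\nonumber\\
&\qquad\quad-\one\{(z_{j,w})_{w\in\mathcal W}\text{ is not accepting}\}-\one\{z_{j,J}\ne z_{1-j,e}\}\Big],\label{psi}\\
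\phi^+(z)&\triangleq\psi(z)+\Lambda\sum_{j,w}\big(\one\{z_{j,e}\ne0\}-\one\{z_{j,w}\ne0\}\big),\label{plus}\\
\phi^-(z)&\triangleq\sum_{j,w}\big(\sigma(z_{j,e})-\sigma(z_{j,w})\big).\label{minus}
\end{align}
The functions $\psi$ and $\phi^+$ are even, $\phi^-$ is odd, and all three vanish at $0$. Also, $|\psi|\le\Lambda-1$ and $|\phi^+|\le3K\Lambda-1$. Our kernel is
\begin{align}
\phi(u,u')\triangleq\phi^+(u'-u)+\phi^-(u'-u).
\end{align}
The three parts have separate roles. The $\Lambda$-term limits the size of an admissible set, $\phi^-$ makes Lemma \ref{rigid} applicable, and $\psi$ runs the test.

We write an element of $\Gamma^n$ as $z=(z_{v,w})$, with $v\in V=[n]\times\{0,1\}$ and $w\in\mathcal W$. Let $\Phi^\pm(z)$ be the sum of $\phi^\pm$ over its $n$ letters. Put $R_0=2K\log q$, which is an integer.

\textbf{Step 3 The halting case}: Take the doubled action on $V=[n_0]\times\{0,1\}$ from Step 1, and let
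\begin{align}
C\triangleq\big\{(a_{w\cdot v})_{v\in V,\,w\in\mathcal W}:a\in\mathbb Z_q^V\big\}.
\end{align}
This is a subgroup of $\Gamma^{n_0}$ of index $2^{n_0R_0}$. We claim that $\Phi^+$ and $\Phi^-$ vanish on it.

Each map $v\mapsto w\cdot v$ is a bijection. Therefore (\ref{minus}) and the $\Lambda$-term of (\ref{plus}) sum to zero over the letters. For the same reason,
\begin{align}
\sum_v\theta_\tau(a_{w\cdot v},a_{\tau w\cdot v})=\sum_v\theta_\tau(a_v,a_{\tau\cdot v}).
\end{align}
The last two terms of (\ref{psi}) are zero, because $(a_{w\cdot v})_w$ is an image of an accepting family and $J\cdot v=\bar v$. This proves the claim. As in Shannon's code for the pentagon \cite{Shannon}, what is lost in one position is recovered in another.

The cosets of $C^{\lfloor n/n_0\rfloor}\times\{0\}$ thus partition $\Gamma^n$ into at most $2^{nR_0}|\Gamma|^{n_0}$ sets, each of which is $0$-admissible.

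\textbf{Step 4 The non-halting case}: We show that, for every $n$, every $\delta_0$-admissible set $A\subset\Gamma^n$ satisfies
\begin{align}
|A|<|\Gamma|^n\,2^{-n(R_0+\delta_0)}.\label{small}
\end{align}
Put $m=2n$ and $N=Km$. Split $z\in\Gamma^n$ into $a=(z_{v,e})_v\in\mathbb Z_q^m$ and $b=(z_{v,w})_{v,\,w\ne e}\in\mathbb Z_q^N$. Suppose that (\ref{small}) fails, so that $|A|\ge q^m2^{-\delta_0n}$. If $z$ is a difference of $A$, then so is $-z$. Hence
\begin{align}
\Phi^+(z)-|\Phi^-(z)|\ge-\delta_0n\qquad\text{for every difference }z\text{ of }A.\label{both}
\end{align}

We first check the hypotheses of Lemma \ref{rigid}. If a difference has $a=0$, then at most $\wt(b)$ of its letters are nonzero, and
\begin{align}
\Phi^+(z)\le(\Lambda-1)\wt(b)-\Lambda\wt(b)=-\wt(b).
\end{align}
So $\wt(b)\le\delta_0n$. Each fiber of the projection of $A$ on $\mathbb Z_q^m$ therefore has at most $2^{Nh(\delta_0)}q^{\delta_0n}$ elements. By (\ref{c2}), the projection has at least $q^m2^{-\epsilon^2n}$ elements, which gives (a).

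Next, (\ref{both}) implies $|\Phi^-(z)|\le3K\Lambda n$. By the choice of $\sigma$, the number $\Phi^-(z)$ is within $2N$ of $LN(\sn(a)-\sn(b))$. Thus
\begin{align}
|\sn(a)-\sn(b)|\le\frac{2N+3K\Lambda n}{LN}\le\epsilon,
\end{align}
which is (b).

Lemma \ref{rigid} now gives maps $\pi_w:V\to V$ for $w\ne e$. Let $\pi_e$ be the identity. For every $a\in\mathbb Z_q^V$, the word $z(a)=(a_{\pi_wv})_{v,w}$ differs from some difference of $A$ in at most $10q^2\sqrt\epsilon\,N$ symbols. Changing one symbol changes $\Phi^+$ by at most $6K\Lambda$. By (\ref{both}) and (\ref{c1}),
\begin{align}
\Phi^+(z(a))\ge-\delta_0n-60K\Lambda q^2\sqrt\epsilon\,N\ge-\frac{\gamma m}{4|\mathcal W|}\qquad\text{for every }a.\label{alla}
\end{align}

We use (\ref{alla}) to show that the $\pi_w$ nearly form an action. Call $v$ \emph{defective} if at least one of the following holds:
\begin{enumerate}
\item[(i)] $\pi_\tau\pi_wv\ne\pi_{\tau w}v$ for some $(\tau,w)\in\mathcal P$;
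\item[(ii)] $(\pi_wv)_{w\in\mathcal W}$ is not accepting;
\item[(iii)] $\pi_Jv\ne\bar v$.
\end{enumerate}
Draw a coloring $\chi:V\to[Q]$ uniformly at random. For each $v$, choose $a_v\ne0$ with $\kappa_\tau(a_v)=\chi(\pi_\tau v)$ for all $\tau\in\Sigma^\circ$. All symbols of $z(a)$ are nonzero, so the $\Lambda$-term vanishes. Moreover, $\theta_\tau(a_v,a_{\pi_\tau v})=0$, since $\kappa_\tau(a_v)$ and $\kappa_e(a_{\pi_\tau v})$ both equal $\chi(\pi_\tau v)$. Only negative terms remain, and
\begin{align}
-\Phi^+(z(a))=\sum_v\Big[&\sum_{(\tau,w)\in\mathcal P}\one\{\chi(\pi_\tau\pi_wv)\ne\chi(\pi_{\tau w}v)\}\nonumber\\
&+\one\{(a_{\pi_wv})_w\text{ is not accepting}\}+\one\{a_{\pi_Jv}\ne a_{\bar v}\}\Big].
\end{align}
Points of different colors have different values of $a$, because $\kappa_e(a_v)=\chi(v)$. Since $Q\ge|\mathcal W|^2$, the coloring is injective on any given set of at most $|\mathcal W|$ points with probability at least $1/2$. So in each of the cases (i)--(iii), the bracket of $v$ is at least $1$ with probability at least $1/2$. Taking expectations in (\ref{alla}), we see that at most $\gamma m/(2|\mathcal W|)$ points are defective.

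It remains to round the maps to permutations. Let $V_0$ be the set of points that are not defective. For $\tau\in\Sigma$ and $v\in V_0$, we have $\pi_{\tau^{-1}}\pi_\tau v=v$. Hence $\pi_\tau$ is injective on $V_0$, and its restriction to $V_0$ extends to a permutation of $V$. For $\tau=J$, we take the twin map as the extension. This defines a doubled action.

All but at most $\gamma m/2$ points $v$ satisfy $w\cdot v\in V_0$ for every $w\in\mathcal W$. For such a point, we show $\pi_wv=w\cdot v$ by induction on the length of $w$. Let $\tau w\in\mathcal W$ be a reduced word, and let $p=w\cdot v=\pi_wv$. Since $v\in V_0$, we have $\pi_{\tau w}v=\pi_\tau p$. If $\tau\in\Sigma$, then $\pi_\tau p=\tau\cdot p$, because $p\in V_0$. If $\tau^{-1}\in\Sigma$, put $p'=\tau\cdot p$, which lies in $V_0$. Then $\pi_{\tau^{-1}}p'=p$, and so $\pi_\tau p=\pi_\tau\pi_{\tau^{-1}}p'=p'$. This completes the induction.

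For these points $(w\cdot v)_w$ is accepting, so they pass. At most a fraction $\gamma/2$ of the points fail, which contradicts Lemma \ref{test}. This proves (\ref{small}).

\textbf{Step 5 Realization with Hamming distance}: We let the side information carry an authentication tag, computed by a standard polynomial hash \cite{WC,denBoer}. The key is so short that storing it does not close the gap between Steps 3 and 4.

For an integer $k$, let $\mathcal U=\Gamma^k$. We label its elements by binary vectors of length $k'=k\log|\Gamma|$. Choose a prime $p\in[2k',4k']$, and let $\mathcal S=\mathbb F_p^2\times\{1,2\}$. Since $|\mathcal S|\le32k'^2$, we can fix $k$ so large that
\begin{align}
k\delta_0\ge\lceil\log|\mathcal S|\rceil+3.\label{kbig}
\end{align}
The tag of $u=(u_1,\dots,u_{k'})$ under the key $s=(s_1,s_2,s_3)$ is
\begin{align}
T_s(u)\triangleq s_2+\sum_{j=1}^{k'}u_js_1^j\in\mathbb F_p.
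\end{align}
Let $\phi_k$ be the sum of $\phi$ over the $k$ components, and let $F\ge1$ be an integer bound on $|\phi_k|$.

Our strings consist of blocks indexed by $\mathcal U\times\mathbb F_p$. Each block has two segments of $2F$ bits, so the length is $\ell=4Fp|\mathcal U|$. Under the key $s$, the blocks $(v,T_s(v))$ with $v\in\mathcal U$ are called \emph{active}. We define two strings.
\begin{itemize}
\item The string $y(u,s)$ consists of ones in block $(u,T_s(u))$ and zeros elsewhere.
\item The string $x(u,s)$ is zero outside the active blocks. In block $(v,T_s(v))$, segment $s_3$ contains exactly $F-\phi_k(v,u)$ ones, and the other segment consists entirely of ones. The ones of segment $s_3$ are placed at its beginning if $v\ne u$, and at its end if $v=u$.
\end{itemize}
The map $x$ is one-to-one. Its nonzero blocks reveal $T_s$, and hence $s_1$ and $s_2$. Exactly one segment begins with $0$ and ends with $1$, and it reveals $u$ and $s_3$.

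Since $\phi_k(v,u)$ depends only on $u-v$, all strings $x(u,s)$ have the same weight $w_0\ge2F|\mathcal U|$. Therefore
\begin{align}
d_H(x(v,s),y(u,s))=w_0+4F-2\big(3F-\phi_k(u,v)\big)=c+2\phi_k(u,v),\label{ham}
\end{align}
where $c=w_0-2F\ge4$.

Let $U$, $S$ and $Z$ be independent, with $U$ and $S$ uniform and $\PP(Z=1)=\eta=1/(4\ell)$. Put $X=x(U,S)$. Let $Y=y(U,S)$ if $Z=0$, and let $Y$ be an independent uniform string if $Z=1$. We claim that this source realizes the kernel $2\phi_k$ with accuracy $\delta=1$ and $\bar d=\ell$. Condition (R1) is (\ref{ham}), and (R2) and (R4) are immediate.

To check (R3), condition on $Z=0$ and on $Y$. This reveals $U$ and $T_S(U)$, while $S_1$ and $S_3$ remain uniform. Call a bit position \emph{pinned} if $x(v,S)$ agrees there with $Y$ for every $v$. There are two cases.
\begin{itemize}
\item A position in block $(U,T_S(U))$ is pinned if it lies outside segment $S_3$. This has probability $1/2$.
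\item A position in any other block is pinned if that block is not active. Any other block with first index $U$ is never active. For $v\ne U$, the difference $T_S(v)-T_S(U)$ is a nonconstant polynomial in $S_1$ of degree at most $k'$. So a given block with first index $v$ is active with probability at most $k'/p\le1/2$.
\end{itemize}
Flipping a pinned bit of $Y$ raises its distance from every $x(v,S)$ by one. Flipping any other bit lowers the distance by at most one. Hence $\zeta(S,Y,f_1(Y))$ has nonnegative conditional mean. When $Z=1$, we have $\zeta\ge-\ell$. Altogether $\EE\,\zeta\ge-\eta\ell\ge-1$, which is (R3).

Now put $\Delta=c-4$ and $R=kR_0+\lceil\log|\mathcal S|\rceil$. If the machine halts, we apply Lemma \ref{ach} with $\mathcal G=\mathcal U^n\times\mathcal S^n$ and the partition of $\Gamma^{kn}$ from Step 3. We obtain schemes of rate at most $R$ with
\begin{align}
P_D\le2e^{-n/(8\ell^2)}.
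\end{align}
If the machine does not halt, then by (\ref{kbig}) a set in $\mathcal U^n$ that is $5$-admissible for $2\phi_k$ is $\delta_0$-admissible for $\phi$ in $\Gamma^{kn}$. By (\ref{small}), Lemma \ref{conv} applies with $\mathcal T_n=\mathcal U^n$ and
\begin{align}
r-\delta=k(R_0+\delta_0)-1\ge R+2.
\end{align}
Finally, concatenate $8\ell^2$ consecutive letters into one letter. The distortion measure is again Hamming distance, and the rates, the tolerance and the exponent are all multiplied by $8\ell^2$. The resulting source satisfies both parts of Theorem \ref{main}.

\section{The Non-existence of a Finite-Letter Formula}
We now prove Theorem \ref{formula}. By Lemma \ref{rigid}, a near-optimal encoder copies each symbol a whole number of times. We build a kernel that demands exactly $t$ copies, where $t\ge1$ is a real parameter.

\textbf{Step 1 The family of sources}: Let $\mathcal U=\{0,1\}\times\mathbb Z_3$. We call the two components of a letter its \emph{mode} and its \emph{value}. Under $P_U$ they are independent, the value is uniform, and the mode is $0$ with probability $1/(1+t)$. For $L\ge1$, put $\lambda(z)=\one\{z\ne0\}+L\sin(2\pi z/3)$, and define
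\begin{align}
\phi\big((j,a),(j',a')\big)\triangleq\begin{cases}t\lambda(a'-a),&j=j'=0,\\-\lambda(a'-a),&j=j'=1,\\-L,&j\ne j'.\end{cases}
\end{align}
Then $|\phi|\le c\triangleq t(1+L)$.

We realize this kernel by means of rare check positions that are hidden from the adversary. Let $\mathcal S=\mathcal U\cup\{*\}$, $\mathcal X=\mathcal U\times\mathcal S$ and $\mathcal Y=\hat{\mathcal X}=\mathcal U$. These alphabets have the sizes stated in the theorem. For $0<\delta\le1/2$, let $Z$ be independent of $U$ with $\PP(Z=1)=\eta=\delta/(8c)$, and put $X=(U,S)$. If $Z=0$, then $S=*$ and $Y=U$. If $Z=1$, then $Y$ is uniform and independent of $U$, and an independent fair coin decides whether $S=Y$ or $S=*$. The distortion measure is
\begin{align}
d((v,*),y)=c+\phi(y,v),\qquad d((v,s),y)=\frac{24c}{\eta}\,\one\{y\ne s\}\quad(s\in\mathcal U).
\end{align}
Conditions (R1) and (R4) are immediate. Condition (R2) holds with $\bar d=2c$, since $\log(3(1+t))\le4c$.

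For (R3), note that $\zeta(s,y,y)=0$. For $\hat x\ne y$, we have $\zeta(*,y,\hat x)\ge-2c$ and $\zeta(y,y,\hat x)=24c/\eta$. Since $\PP(S=y,Y=y)=\eta/12$, it follows that $\EE[\zeta(S,y,\hat x)\one\{Y=y\}]\ge0$. So we have a realization with accuracy $\delta$. Set $\Delta=c-4\delta$ and
\begin{align}
R_0(t)\triangleq h\Big(\frac1{1+t}\Big)+\frac t{1+t}\log3.
\end{align}

\textbf{Step 2 Integer $t$}: Fix $\nu>0$. Consider the sequences $u^n$ in which the fraction of mode $0$ is within $\nu$ of $1/(1+t)$. For each pattern of modes, form as many disjoint groups as possible, each consisting of one position of mode $0$ and $t$ positions of mode $1$. There are at least $n/(1+t)-\nu n-1$ groups.

Put two sequences in the same part if they have the same pattern, their values agree outside the groups, and their values differ by a constant on each group. A group with difference $z$ contributes $t\lambda(z)-t\lambda(z)=0$ to $\Phi$. So each part is $0$-admissible.

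As $\nu\to0$, the exponent of the number of parts tends to $R_0(t)$. We combine the parts with the typical sequences $s^n$ and apply Lemma \ref{ach}. The excluded sequences have exponentially small probability. Hence
\begin{align}
E(R,\Delta)>0\quad\text{and}\quad R_{ID}(\Delta)\le R\qquad\text{for all }R>R_0(t)+H(S).\label{int}
\end{align}
For fixed $t$ and $L$, we have $H(S)\to0$ as $\delta\to0$.

\textbf{Step 3 Non-integer $t$}: Let $\vartheta>0$ be the distance from $t$ to the nearest integer. Choose $\epsilon\in(0,1]$ small, then $L\ge2(t+1)$ large and $\delta_0\in(0,1/2)$ small, so that
\begin{align}
&\delta_0+180\sqrt\epsilon<\frac{\vartheta}{2(1+t)},\qquad\frac{(t+1)^2}{tL}<\epsilon,\label{d1}\\
&\delta_0+h\Big(\frac{t+1}L\Big)+h(\delta_0)+\delta_0\log3<\frac{\epsilon^2}{1+t}.\label{d2}
\end{align}
Let $\mathcal T_n$ consist of the sequences in which the fraction of mode $0$ is within $n^{-1/3}$ of $1/(1+t)$. We claim that, for large $n$, every $\delta_0$-admissible $A\subset\mathcal T_n$ has probability at most $2^{-n(R_0(t)+\delta_0)}$.

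Suppose that the claim fails for infinitely many $n$. In $\Phi(u^n,v^n)+\Phi(v^n,u^n)$ the sine terms cancel. It follows that the mode patterns of two elements of $A$ differ in at most $(t+1)n/L$ positions. So $A$ contains at most $2^{nh((t+1)/L)}$ patterns. Keep the pattern that carries the most probability. The values then form a set $A'\subset\mathbb Z_3^m\times\mathbb Z_3^N$, where $m=n/(1+t)+o(n)$ and $N=tm+o(n)$. Each element has probability $3^{-n}2^{-nh(1/(1+t))+o(n)}$, and so
\begin{align}
|A'|\ge3^m\,2^{-n\delta_0-nh((t+1)/L)-o(n)}.\label{size}
\end{align}
As in (\ref{both}), every difference $(a,b)$ of $A'$ satisfies
\begin{align}
t\,\wt(a)-\wt(b)-L\big|tm\,\sn(a)-N\sn(b)\big|\ge-\delta_0n.\label{diff}
\end{align}
Taking $a=0$ shows that each fiber over $\mathbb Z_3^m$ has at most $2^{nh(\delta_0)}3^{\delta_0n}$ elements. With (\ref{size}) and (\ref{d2}), this gives hypothesis (a) of Lemma \ref{rigid} for large $n$. Also, (\ref{diff}) implies
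\begin{align}
|\sn(a)-\sn(b)|\le\frac{(t+1)^2}{tL}+o(1),
\end{align}
which gives (b) by (\ref{d1}).

Let $\pi$ be the resulting map, and let $k_j=|\pi^{-1}(j)|$. Apply (\ref{rig}), with $q=3$, to the indicator vector $z$ of $\{j:k_j>t\}$. Inserting the difference so obtained into (\ref{diff}), we find
\begin{align}
\sum_j(k_j-t)^+\le\delta_0n+90\sqrt\epsilon\,(tm+N)\le(\delta_0+180\sqrt\epsilon)n+o(n).
\end{align}
On the other hand, $\sum_j(k_j-t)=N-tm=o(n)$, and the $k_j$ are integers. Hence
\begin{align}
\sum_j(k_j-t)^+=\frac12\sum_j|k_j-t|+o(n)\ge\frac{\vartheta n}{2(1+t)}+o(n).
\end{align}
The last two bounds contradict (\ref{d1}), and the claim follows. By Lemma \ref{conv}, for this $L$ and every $\delta<\delta_0/5$,
\begin{align}
E(R_0(t)+\delta_0/5,\Delta)=0\quad\text{and}\quad R_{ID}(\Delta)>R_0(t)+\delta_0/5.\label{nonint}
\end{align}

\textbf{Step 4 Defining the integers}: By (\ref{int}) and (\ref{nonint}), a real number $t\ge1$ is an integer if and only if
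\begin{align}
\forall L\ge1\ \ \forall\varepsilon>0\ \ \exists\delta\in\big(0,\min\{\varepsilon,1/2\}\big):\quad E(R_0(t)+\varepsilon,\Delta)>0,\label{def}
\end{align}
where $E$ refers to the source with parameters $(t,L,\delta)$. The same is true when the last inequality is replaced by $R_{ID}(\Delta)\le R_0(t)+\varepsilon$.

The entries of $P$ and $d$, and the tolerance $\Delta$, are rational functions of $(t,L,\delta)$ with real coefficients. The rate $R_0(t)$ is built from logarithms. So if either set in Theorem \ref{formula} had a finite-letter description, then (\ref{def}) would give one for the positive integers. They are not a finite union of points and intervals, which contradicts Wilkie's theorem. This proves Theorem \ref{formula}.

\section{Conclusion}
We considered deception with side information when the template is compressed and secret and every measurement within the tolerance must be accepted. The optimal exponent is uncomputable for binary strings of unrestricted length under Hamming distance. On fixed small alphabets, it has no finite-letter formula covering all sources and distortion measures. The same holds for the identification rate of correlated sources without misrejection. Compression and correlation can each be handled alone \cite{AYZ,IW,KCL}, so the obstruction lies in their combination.

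The theorems do not exclude solutions for particular sources, such as symmetric bits or Gaussian features, or formulas whose auxiliary alphabets are unbounded. They also do not cover the model in which only typical outputs of a measurement channel need to be accepted. We do not know whether uncomputability persists on fixed alphabets.

\end{document}
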